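\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bt}{\mathsf{t}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Online SGD for tensor PCA with correlated spikes]{Online SGD for tensor PCA with correlated spikes:\\ the threshold $N^{p-2}$ and its square}
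\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Multi-index model, tensor PCA, correlated spikes, online stochastic gradient descent, information exponent, center manifold}

\begin{abstract}
We determine the sample complexity of online stochastic gradient descent on the Stiefel manifold for order-$p$ tensor PCA in dimension $N$, when the $r$ spikes are not orthogonal. For almost every configuration of spikes and every initialization, $n\gg N^{p-2}$ samples bring the algorithm to a local optimum. This optimum contains the span of the spikes if $p$ is even and at least $r$ columns are used, and for every $p\ge3$ if at least $r(r+1)/2$ columns are used. From a random start, $n\ll N^{p-2}$ samples fail at every step size. The most symmetric correlated model is an exception. For odd $p$ and two spikes of equal strength, the sample complexity jumps from $N^{p-2}$ to $N^{2p-4}$ when their overlap crosses $1-2/p$. The cause is a saddle point at which the loss, once the fast variables are eliminated, vanishes to order $2p-2$. The same transition, from $N^{p-1}$ to $N^{2p-3}$, occurs in a Gaussian multi-index model whose information exponent, leap and degree all equal $p$.
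\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

When a single direction is hidden in $\R^N$, the number of samples that online stochastic gradient descent (SGD) needs to find it can be read off the population loss at initialization. The relevant quantity is the order of the first nonvanishing Taylor coefficient, the \emph{information exponent} of Ben Arous, Gheissari and Jagannath~\cite{BGJ21}. With several hidden directions the trajectory passes through further saddle points, and much less is known. Guarantees for general multi-index models usually modify the algorithm so that the directions no longer interact.

Ben Arous, Gerbelot and Piccolo~\cite{BGP} proposed multi-spiked tensor PCA as a benchmark on which the unmodified algorithm can be understood. They asked for global convergence without a separation of timescales, for a description of the points that are reached, and for the sample complexity. They answered these questions for \emph{orthogonal} spikes. For tensors of order $p\ge3$, the spikes are then found one after another, by a mechanism called sequential elimination, and $n\gg N^{p-2}\log N$ samples suffice. Up to the logarithm, all the spikes cost no more than one.

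Orthogonality is central to that analysis. It gives each correlation its own scalar equation near the equator, and it makes the later saddles explicit. For correlated spikes both features are lost. The algorithm first finds an eigenvector of the signal tensor, which is in general not a spike, and the later saddles solve polynomial systems with no closed form.

In this paper we remove the orthogonality assumption. We prove that the one-spike threshold $N^{p-2}$ is the exact order of the sample complexity for almost every configuration of spikes, however strongly correlated. We also prove that it is not the answer for every configuration. Two equally strong spikes with a large overlap require the \emph{square} of this number of samples when $p$ is odd. The dynamics thus generates an exponent that is larger than the degree of the loss.

\subsection{Setting}

Fix integers $p\ge3$ and $r,k\ge1$, and a basis $a_1,\dots,a_r$ of $\R^r$. Let $\St(N,r)$ be the set of $N\times r$ matrices with orthonormal columns, and let $V\in\St(N,r)$ be unknown. The spikes and their signal-to-noise ratios (SNRs) are $v_i=Va_i/|a_i|$ and $\lambda_i=|a_i|^p$. Every linearly independent family of spikes is of this form. We observe
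\begin{equation}\label{eq:model}
Y^\ell=W^\ell+\sqrt N\sum_{i=1}^r\lambda_iv_i^{\otimes p},\qquad \ell=1,2,\dots,
\end{equation}
where the entries of the tensors $W^\ell$ are independent copies of a centered sub-Gaussian variable of variance one. Given weights $\mu_1,\dots,\mu_k>0$, the loss of $X=[x_1,\dots,x_k]\in\St(N,k)$ is $\mathcal L(X;Y)=-\sum_j\mu_j\langle Y,x_j^{\otimes p}\rangle$. Online SGD with step size $\delta=\delta(N)$ is the iteration
\begin{equation}\label{eq:sgd}
X_\ell=R_{X_{\ell-1}}\Big(-\frac\delta N\nabla_{\St}\mathcal L(X_{\ell-1};Y^\ell)\Big),\qquad R_X(U)=(X+U)(I+U^\top U)^{-1/2}.
\end{equation}
Here $\nabla_{\St}=\Pi_X\nabla$, where $\Pi_XH=H-X\sym(X^\top H)$ is the projection onto the tangent space. The algorithm of~\cite{BGP} is the case $k=r$, $\mu=\lambda$.

The \emph{correlation matrix} $M=V^\top X=[m_1,\dots,m_k]$ ranges over $\cB=\{M\in\R^{r\times k}:MM^\top\preceq I\}$. The population loss is $-\sqrt NF(M)$, where
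\[
F(M)=\sum_{j=1}^k\mu_jT(m_j),\qquad T(m)=\sum_{i=1}^r\langle a_i,m\rangle^p .
\]
Orthonormal columns cannot align with correlated spikes one by one, so the goal is to capture their span. The error is measured by
\[
Q=I_r-MM^\top=V^\top(I-XX^\top)V .
\]
We write $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm.

\begin{defn}[Sample complexity]
For $\varepsilon\in(0,1)$ let $\mathcal T_\varepsilon=\inf\{\ell:\|Q_\ell\|\le\varepsilon\}$. The \emph{sample complexity} is $N^\alpha$ if the following two statements hold for every $\varepsilon$.
\begin{enumerate}
\item[(i)] For some choice of $\delta(N)$, we have $\sup_{X_0}\E_{X_0}\mathcal T_\varepsilon=O(N^\alpha)$.
\item[(ii)] For every choice of $\delta(N)$, if $X_0$ is uniformly distributed, then $\mathcal T_\varepsilon/N^\alpha\to\infty$ in probability.
\end{enumerate}
\end{defn}

\subsection{Main results}

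The first result concerns typical spikes. The weights are fixed in advance, for instance all equal to one, so the SNRs need not be known.

\begin{thm}[Generic spikes]\label{thm:generic}
Fix $p,r,k$ and $\mu$. For Lebesgue-almost every $(a_1,\dots,a_r)$ the following hold.
\begin{enumerate}
\item[(a)] If $\delta\asymp N^{(3-p)/2}$ and $n\gg N^{p-2}$, then the distance from $M_n$ to the set of local maximizers of $F$ on $\cB$ tends to zero in probability, uniformly in $X_0$.
\item[(b)] Suppose that $p$ is even and $k\ge r$, or that $k\ge r(r+1)/2$. Then, under the conditions of (a), $\|Q_n\|\to0$ in probability. The sample complexity is $N^{p-2}$.
\end{enumerate}
For all spikes and all step sizes, if $X_0$ is uniform and $n\ll N^{p-2}$, then $\max_{\ell\le n}|M_\ell|\to0$ in probability.
\end{thm}

\begin{rmk}
Once $\|Q_n\|\to0$, one more sample yields the individual spikes. Its restriction to the columns of $X_n$, divided by $\sqrt N$, is the tensor $\sum_i(M_n^\top a_i)^{\otimes p}+O_\PP(N^{-1/2})$ on $\R^k$. By Kruskal's uniqueness theorem~\cite{Kru} and compactness, a least squares fit over a large ball estimates the vectors $M_n^\top a_i$ consistently, up to order and, for even $p$, up to sign. Finally, $X_nM_n^\top a_i=\lambda_i^{1/p}v_i+o_\PP(1)$.
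\end{rmk}

The second result shows that genericity matters. For $\lambda_1=\lambda_2$ it applies to the algorithm of~\cite{BGP} without any change.

\begin{thm}[Two spikes of equal strength]\label{thm:pair}
Let $p$ be odd, $r=k=2$, $\mu_1=\mu_2$, and $\rho=\langle v_1,v_2\rangle$.
\begin{enumerate}
\item[(a)] If $\lambda_1=\lambda_2$, the sample complexity is
\[
N^{p-2}\quad\text{for }-1<\rho<1-\tfrac2p,\qquad\qquad N^{2p-4}\quad\text{for }1-\tfrac2p<\rho<1 .
\]
It is attained with $\delta\asymp N^{(3-p)/2}$ and $\delta\asymp N^{5/2-p}$, respectively.
\item[(b)] Fix $\rho\in(1-2/p,1)$ and $\lambda_2$, and let $|\lambda_1-\lambda_2|\le N^{-\gamma}$ with $0<\gamma\le(p-2)/2$. If $X_0$ is uniform and $n\ll N^{p-2+2\gamma}$, then for every step size the smallest singular value of $M_\ell$ tends to zero in probability, uniformly in $\ell\le n$.
\end{enumerate}
\end{thm}

Part (b) shows that the slowdown does not require exactly equal SNRs, and that one direction of the signal plane is missed entirely.

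Both results carry over to Gaussian data. Let $\phi$ be the normalized Hermite polynomial of degree $p$. In the \emph{Gaussian model} a sample is a pair $(\mathsf z,\mathsf y)$ with
\begin{equation}\label{eq:gauss}
\mathsf z\sim\mathcal N(0,I_N),\qquad \mathsf y=\sum_{i=1}^r\lambda_i\phi(\langle v_i,\mathsf z\rangle)+\mathsf w,
\end{equation}
where $\mathsf w\sim\mathcal N(0,1)$ is independent of $\mathsf z$. We run~\eqref{eq:sgd} on the correlation loss $-\mathsf y\sum_j\mu_j\phi(\langle x_j,\mathsf z\rangle)$.

\begin{thm}[Gaussian multi-index models]\label{thm:gauss}
Theorems~\ref{thm:generic} and~\ref{thm:pair} hold in the Gaussian model, with all sample sizes multiplied by $N$, the prescribed step sizes divided by $\sqrt N$, and the lower bounds restricted to $\delta=o(1)$. In particular, in the setting of Theorem~\ref{thm:pair}(a), the sample complexity jumps from $N^{p-1}$ to $N^{2p-3}$ at $\rho=1-2/p$.
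\end{thm}

We do not treat the critical overlap $\rho=1-2/p$, and we do not classify all exceptional configurations. For odd $p$ and $r\le k<r(r+1)/2$, Theorem~\ref{thm:generic} gives convergence to a local optimum but does not assert that it contains the span.

\subsection{Related works}

Tensor PCA was introduced in~\cite{RM}, and the threshold $N^{p-2}$ for local algorithms with one spike is due to~\cite{BGJ20,BGJ21}. Several orthogonal spikes are studied in~\cite{BGP} for online SGD, and in~\cite{BGP2,BGP3} for Langevin dynamics and gradient flow. For Gaussian data, the analyses of simultaneous training in~\cite{OSSW,RL,RNWL,BEVW,ZXDF} concern orthogonal or nearly orthogonal directions. Several of them allow $r$ to grow with $N$, which we do not. To our knowledge, sharp thresholds for recovering all of several strongly correlated directions by plain online SGD were not known for $p\ge3$.

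The closest work on correlated directions is by \c{S}im\c{s}ek, Bendjeddou and Hsu~\cite{SBH}, who study the population flow of non-interacting neurons. They show that the average of equiangular directions turns from a saddle into a local optimum at an explicit overlap. For two directions this overlap is $1-2/p$, so the location of the transition in Theorem~\ref{thm:pair} is theirs. What is new is its effect on a second column, and on the sample complexity.

The leap of~\cite{ABM} and the relative information exponents of~\cite{BBP} describe the successive saddles of layerwise and two-timescale training. They never exceed the degree of the link function. Theorem~\ref{thm:gauss} does not conflict with those results, which concern other algorithms. It shows that no exponent bounded by the degree can describe~\eqref{eq:sgd}.

Several ideas in the proofs come from elsewhere. The drift created by the retraction is the corrector of~\cite{BGJ24}. We use backward error analysis~\cite{HLW}, the distance to a center-stable manifold as in Pemantle~\cite{Pem}, and pseudo-trajectories as in Bena\"im~\cite{Ben}. The bound $r(r+1)/2$ comes from a dimension count familiar in semidefinite programming~\cite{Pat}. Hu and Ye~\cite{HY} proved generic nondegeneracy for the orthogonal approximation of a general tensor. We need a different statement, within the much smaller family of symmetric tensors of rank $r$, where degenerate critical points are always present.

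\subsection{Overview}

Section~\ref{sec:outline} explains the argument informally. Section~\ref{sec:general} states a general convergence theorem and four propositions, and deduces the results above. Section~\ref{sec:effective} derives the effective dynamics. The convergence theorem is proved in Section~\ref{sec:upper}, the statements on critical points in Section~\ref{sec:landscape}, and the lower bounds in Section~\ref{sec:lower}. The appendix records the facts on invariant manifolds that we use.

\section{Outline of proofs}\label{sec:outline}

\subsection{Escape from a plateau}

The matrix $M$ follows the population flow with two perturbations. One is a drift of size $\theta$ toward the equator, where $\theta$ is proportional to the step size. The other is a noise of variance $\tau=\theta/N$ per unit time. We do not track the trajectory. We bound the time that it can spend near each critical point, and show that it makes only a bounded number of such visits.

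Strict saddles cost time $O(\log N)$. The expensive critical points, which we call plateaus, have some columns at a stable equilibrium and the others at the equator. Near a plateau, all but a few variables $y$ relax quickly. These obey, roughly,
\[
dy=(\nabla P(y)-c\,\theta y)\,dt+\sqrt\tau\,dB,
\]
where $P$ is homogeneous of some degree $q$. The last two terms hold $y$ at the scale $N^{-1/2}$. The first competes with them only if $\theta\lesssim N^{1-q/2}$, and it then needs time $N^{q/2-1}$. In the tensor model one sample advances time by $\theta$, which gives $N^{q-2}$ samples. For generic spikes, a dimension count shows that every plateau has $q=p$.

\subsection{How the exponent doubles}

For two equal spikes with $\rho>1-2/p$, the first column converges to their bisector $u$. Write the second column as $m_2=xu+yz$, where $z$ is the unit vector along $v_1-v_2$. For odd $p$ we have $T(z)=0$, so $F$ contains no term $y^p$. It does contain a term $xy^{p-1}$. But the two columns of $X$ are orthogonal, so a nonzero $x$ pushes the first one away from $u$, at a cost of order $x^2$. The remaining gain is
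\[
\max_x\ (c_1xy^{p-1}-c_2x^2)=c_3y^{2p-2},
\]
and so $q=2p-2$. For the lower bound we must also show that the algorithm does fall onto this plateau. The main point is that the two columns do not leave the equator at the same moment, whatever the step size.

\section{Main results in general form}\label{sec:general}

Constants $c,C>0$ may depend on the model but not on $N$ or $X_0$. To treat both models together, set
\[
(\eta,\theta)=(\delta/\sqrt N,\ \delta/\sqrt N)\ \text{ for~\eqref{eq:model}},\qquad (\eta,\theta)=(\delta/N,\ \delta)\ \text{ for~\eqref{eq:gauss}},\qquad \tau=\theta/N .
\]
We call $t=\eta\ell$ the \emph{time} of step $\ell$, and write $M(t)=M_\ell$. Time $t$ corresponds to $t/\theta$ samples in the tensor model and to $Nt/\theta$ samples in the Gaussian model.

Let $g=\nabla F(M)$, with columns $g_j=\mu_j\nabla T(m_j)$. Since the $a_i$ form a basis, $\nabla T(m)\neq0$ for $m\ne0$. The gradient flow of $F(V^\top X)$ on $\St(N,k)$ projects to the flow $\Phi_t$ of
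\[
\dot M=b(M)=\Sigma(M)g,\qquad \Sigma(M)H=H-M\sym(M^\top H).
\]
Direct computation gives
\begin{gather}
b_j=\tfrac12(I+Q)g_j-\tfrac12Mg^\top m_j,\qquad \dot Q=-QgM^\top-Mg^\top Q,\label{eq:b}\\
\langle H,\Sigma(M)H\rangle=\Tr(H^\top QH)+|\skw(M^\top H)|^2.\label{eq:Sigma}
\end{gather}

The subsets of $\cB$ on which $Q$ has constant rank are called \emph{strata}. In singular vector coordinates, write $M=\diag(I_s,D)$ with $\|D\|<1$. Near $M$, the stratum is defined by the vanishing of a Schur complement of $Q$, whose derivative is $H\mapsto-2\sym H_{11}$. It is therefore a manifold with tangent space $\{\sym H_{11}=0\}$. By~\eqref{eq:Sigma}, this space is the range of $\Sigma(M)$. Hence $\Sigma^{-1}$ is a Riemannian metric on each stratum, and $b$ is the gradient of $F$ for this metric.

A \emph{critical point} is a zero $M$ of $b$ in $\cB$. By~\eqref{eq:Sigma}, $Qg=0$ and $M^\top g$ is symmetric there. It follows that the \emph{multiplier} $\Lambda=gM^\top=M(M^\top g)M^\top$ is symmetric, and that
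\begin{equation}\label{eq:kkt}
\mu_j\nabla T(m_j)=\Lambda m_j\quad\text{for all }j,\qquad Q\Lambda=0 .
\end{equation}
The Lagrangian $\mathcal A(M')=\sum_j\big(\mu_jT(m_j')-\frac12\langle m_j',\Lambda m_j'\rangle\big)$ has zero Euclidean gradient at $M$. At every point,
\begin{equation}\label{eq:lagr}
F=\mathcal A+\tfrac12\Tr\Lambda-\tfrac12\Tr(\Lambda Q).
\end{equation}

\begin{defn}[Types of critical points]\label{def:types}
Let $M$ be a critical point. Let $J$ be the set of its zero columns, $I$ the set of the other columns, and $Z=\ker\Lambda$.
\begin{enumerate}
\item[(i)] $M$ is a \emph{strict saddle} if $\Lambda$ has a negative eigenvalue, or if the Hessian of $F$ on the stratum of $M$ has a positive direction.
\item[(ii)] $M$ is \emph{regular} if $\Lambda\succeq0$, $\rank\Lambda+\rank Q=r$, and the Hessian of $F$ at $M_I$, on the stratum of $M_I$ in $\R^{r\times I}$, is negative definite.
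\item[(iii)] A regular point is a \emph{sink} if $J=\emptyset$ or $Z=\{0\}$. Otherwise it is a \emph{plateau}.
\item[(iv)] A plateau has \emph{order $p$} if $T|_Z$ has no critical point other than $0$. It has \emph{order $2p-2$} if $T|_Z\equiv0$.
\end{enumerate}
\end{defn}

The equator $M=0$ is a plateau of order $p$. If $\dim Z=1$, one of the two cases in (iv) always holds.

\begin{thm}[Global convergence]\label{thm:general}
Let $q\in\{p,2p-2\}$ and $\theta\asymp N^{1-q/2}$. Let $\mathcal C$ be a closed set of critical points. Suppose that there are finitely many other critical points, each of which is a strict saddle or a plateau of order at most $q$. Then, for every neighborhood $\mathcal U$ of $\mathcal C$, the expected time to reach $\mathcal U$ is $O(1/\theta)$, uniformly in $X_0$. If $\mathcal C$ is a finite set of sinks and $t\gg1/\theta$, then $\PP_{X_0}(M(t)\in\mathcal U)\to1$ uniformly in $X_0$.
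\end{thm}

The next three propositions describe the critical points.

\begin{prop}\label{prop:generic}
For almost every $(a_1,\dots,a_r)$ there are finitely many critical points. Each is a strict saddle, a sink, or a plateau of order $p$.
\end{prop}

\begin{prop}\label{prop:sinks}
If $p$ is even and $k\ge r$, or if $k\ge r(r+1)/2$, then every sink has $Q=0$.
\end{prop}

\begin{prop}\label{prop:pair}
In the setting of Theorem~\ref{thm:pair}(a), with $\rho\ne1-2/p$, there are finitely many critical points with $Q\ne0$. If $\rho<1-2/p$, each is a strict saddle or a plateau of order $p$. If $\rho>1-2/p$, all are strict saddles except the equator and the points $[u,0]$ and $[0,u]$, where $u$ is the unit vector along $a_1+a_2$. These two points are plateaus of order $2p-2$.
\end{prop}

The last proposition contains the lower bounds.

\begin{prop}\label{prop:lower}
Let $X_0$ be uniform. Let $\delta$ be arbitrary in the tensor model, and let $\delta=o(1)$ in the Gaussian model.
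\begin{enumerate}
\item[(a)] If $\bar t\ll\theta N^{p-2}$, then $\sup_{t\le\bar t}|M(t)|\to0$ in probability.
\item[(b)] In the setting of Theorem~\ref{thm:pair}(b), if $\bar t\ll\theta N^{p-2+2\gamma}$, then $\sup_{t\le\bar t}\min_j|m_j(t)|\to0$ in probability.
\end{enumerate}
\end{prop}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:generic}, \ref{thm:pair} and~\ref{thm:gauss}}]
For $\theta\asymp N^{1-q/2}$, time $1/\theta$ corresponds to order $N^{q-2}$ samples in the tensor model and $N^{q-1}$ in the Gaussian model. For generic spikes, apply Theorem~\ref{thm:general} with $q=p$ to the set of sinks, using Propositions~\ref{prop:generic} and~\ref{prop:sinks}. Sinks are local maximizers by Lemma~\ref{lem:linear} below. For two equal spikes, apply it to the set of critical points with $Q=0$, using Proposition~\ref{prop:pair}. The lower bounds follow from Proposition~\ref{prop:lower}, with $\gamma=(p-2)/2$ when $\lambda_1=\lambda_2$.
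\end{proof}

\section{Effective dynamics}\label{sec:effective}

\subsection{Evolution of the correlations}

We call the step size \emph{admissible} if $\theta\le N^{-1/5}$ in the tensor model, and if $\theta=o(1)$ in the Gaussian model.

\begin{lem}\label{lem:reduction}
There are vector fields $b_\theta$ on $\R^{r\times k}$, polynomial in $M$, $\theta$ and the $a_i$, whose flows $\Phi^\theta$ satisfy the following. For admissible step sizes,
\begin{equation}\label{eq:step}
M(t+\eta)=\Phi^\theta_\eta(M(t))+\sqrt{\eta\tau}\,\xi+O(\eta\tau).
\end{equation}
Given the past, the last term is deterministic, and $\xi$ is centered with bounded moments of every order. The covariance of $\xi$ is $\widehat\Sigma(M(t))+o(1)$, where $\widehat\Sigma$ is continuous and $\widehat\Sigma\succeq c\Sigma$. Column $j$ of $b_\theta$ vanishes when $m_j=0$. Moreover,
\begin{equation}\label{eq:corrector}
b_\theta=b-\tfrac\theta2\big(MK(M)+\iota\,Db\,b\big)+O(\theta^2),
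\end{equation}
where $\iota\in\{0,1\}$, the matrix $K$ has positive diagonal on $\cB$, and $K(0)$ is a multiple of $\diag(\mu_j^2)$.
\end{lem}

\begin{proof}
In both models a step is $X\mapsto R_X(\eta U)$, where $\E U=\bar U:=\Pi_X(Vg)$ and $V^\top\bar U=b$. The new correlation matrix is
\begin{equation}\label{eq:exact}
M'=(M+\eta V^\top U)(I+\eta^2U^\top U)^{-1/2}.
\end{equation}
In this proof, bounds on random terms hold in every $L^s$.

\emph{Tensor model.} Here $U=\bar U+N^{-1/2}\Xi$, where $\Xi=\nabla_{\St}\sum_j\mu_j\langle W,x_j^{\otimes p}\rangle$. Differentiate the covariance $\langle x,x'\rangle^p$ in both variables. Since $p\ge3$, we obtain
\begin{equation}\label{eq:cov}
\E\langle H,\Xi\rangle^2=p\sum_j\mu_j^2|H_j|^2\qquad\text{for every tangent vector }H\text{ at }X .
\end{equation}
Taking $H=\Pi_X(VH')$ shows that the covariance $\widehat\Sigma$ of $V^\top\Xi$ is a polynomial in $M$ that dominates $c\Sigma$. Taking $H$ with $X^\top H=0$ shows that $\E\,\Xi^\top\Xi=pN\diag(\mu_j^2)+O(1)$.

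Put $K=\bar U^\top\bar U+p\diag(\mu_j^2)$, a polynomial in $M$. By~\eqref{eq:cov}, $\Xi$ is the image of $W$ under a linear map of bounded norm and of rank at most $Nk$. The Hanson--Wright inequality~\cite{RV} gives $U^\top U-K=O(N^{-1/2})$, and the mean of this difference is $O(1/N)$. The map $\Gamma\mapsto(I+\Gamma)^{-1/2}$ has bounded first and second derivatives on positive semidefinite matrices. Hence~\eqref{eq:exact} becomes
\[
M'=\Theta_\eta(M)+\eta N^{-1/2}V^\top\Xi+\mathcal E,\qquad \Theta_\eta(M)=(M+\eta b)(I+\eta^2K)^{-1/2},
\]
with $\mathcal E=O(\eta^2N^{-1/2})$ and $\E\mathcal E=O(\eta^2/N)$. Note that $\eta\tau=\eta^2/N$.

Define polynomial fields $b^{(1)},\dots,b^{(5)}$ recursively. Let $b^{(i)}$ be the coefficient of $\eta^{i+1}$ in the difference between $\Theta_\eta$ and the time-$\eta$ flow of $b+\eta b^{(1)}+\dots+\eta^{i-1}b^{(i-1)}$. With $b_\theta=b+\sum_i\theta^ib^{(i)}$ we get $\Theta_\eta=\Phi_\eta^\eta+O(\eta^7)$, and $\eta^7\le\eta\tau$. The first coefficient is $b^{(1)}=-\frac12(MK+Db\,b)$.

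If $m_j=0$, then $\bar U_j=0$, so $b_j=0$ and $K_{jl}=0$ for $l\ne j$. Thus $\Theta_\eta$ preserves the subspace $\{m_j=0\}$. By induction, every $b^{(i)}$ is tangent to it.

\emph{Gaussian model.} Here $U=\Pi_X(\mathsf z\,\omega^\top)$ with $\omega_j=\mu_j\mathsf y\,\phi'(\langle x_j,\mathsf z\rangle)$. By Wick's formula, $K=\E\,\omega\omega^\top$ and the covariance $\widehat\Sigma$ of $V^\top U$ are polynomials in $M$. The vector $\omega$ depends on $\mathsf z$ through at most $r+k$ directions, so $\E U^\top U=NK+O(1)$. Also $U^\top U=O(N)$. Since $\eta N=\theta=o(1)$,
\[
M'=M+\eta V^\top U-\tfrac{\eta^2}2MU^\top U+O(\eta^2).
\]
As $\tau=\eta$, this is~\eqref{eq:step} with $b_\theta=b-\frac\theta2MK$.

The part of $U$ that is proportional to $\mathsf w$ is uncorrelated with the rest. It satisfies~\eqref{eq:cov}, because $\E\,\phi(\langle x,\mathsf z\rangle)\phi(\langle x',\mathsf z\rangle)=\langle x,x'\rangle^p$ for unit vectors. So $\widehat\Sigma\succeq c\Sigma$. If $m_j=0$, then $\langle x_j,\mathsf z\rangle$ is independent of $\mathsf y$ and the other $\langle x_l,\mathsf z\rangle$. Since $\phi'$ has mean zero, $K_{jl}=0$ for $l\ne j$. This gives the remaining claims.
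\end{proof}

The lemma has three consequences that we use repeatedly. First, by~\eqref{eq:b} and~\eqref{eq:corrector}, there is $c_0>0$ such that
\begin{equation}\label{eq:origin}
b_{\theta,j}=\mu_j\nabla T(m_j)-c_0\mu_j^2\theta\,m_j+O\big((|M|^p+\theta|M|+\theta^2)\,|m_j|\big).
\end{equation}

Second, interpolate each step by the flow $\Phi^\theta$. Then $M$ solves $\dot M=b_\theta(M)$ up to an additive error. By Burkholder's inequality, the supremum of this error over a time $t$ is $O(\sqrt{\tau t}+\tau t)$ in every $L^s$. Gronwall's lemma and a union bound give \emph{shadowing}: for fixed $L$ and $\epsilon$, with probability $1-o(1)$,
\begin{equation}\label{eq:shadow}
|M(t+s)-\Phi_s(M(t))|\le\epsilon\qquad\text{for all }s\le L\text{ and }t\le N^L.
\end{equation}

Third, let $h$ have bounded first and second derivatives. Taylor's formula gives
\begin{equation}\label{eq:change}
h(M(t+\eta))=h(\Phi_\eta^\theta(M(t)))+\sqrt{\eta\tau}\,\xi'+O(\eta\tau),
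\end{equation}
where $\xi'$ is as in the lemma, with covariance $Dh\,\widehat\Sigma\,Dh^\top+o(1)$. Maps that are only defined locally are extended by a cutoff.

\subsection{Slow variables at a plateau}

\begin{lem}\label{lem:linear}
At a regular point, $Db$ is the direct sum of the zero map on $Z^J$ and of a map with negative spectrum. In particular, sinks are asymptotically stable and are local maximizers of $F$ on $\cB$.
\end{lem}

\begin{proof}
Let $b^I$ be the vector field of the system with the columns $I$ only. By~\eqref{eq:b}, $Db$ is the direct sum of $Db^I$ and of $-\frac12\Lambda$ acting on each column in $J$. On the tangent space of the stratum, $Db^I$ is the Riemannian Hessian, which is negative definite. The quotient by this tangent space is parametrized by the variation $Q'$ of the block of $Q$ on $\ker Q$. By~\eqref{eq:b}, $Db^I$ acts on it by $Q'\mapsto-Q'\Lambda-\Lambda Q'$, and $\Lambda$ is positive definite on $\ker Q$. The last claim follows because $F$ increases along the flow.
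\end{proof}

Let $\Lambda^+$ denote the pseudo-inverse of $\Lambda$. The \emph{effective gain} of a plateau is the following polynomial on $Z^J$:
\begin{equation}\label{eq:gain}
\mathcal G(y)=\sum_{j\in J}\Big(\mu_jT(y_j)+\frac{\mu_j^2}2\big\langle\nabla T(y_j),\Lambda^+\nabla T(y_j)\big\rangle\Big).
\end{equation}
For a plateau of order $q$, let $P$ be its homogeneous part of lowest degree. Then
\begin{equation}\label{eq:P}
\deg P=q,\qquad |\nabla P(y)|\ge c|y|^{q-1},\qquad P\text{ takes positive values}.
\end{equation}
Indeed, if $q=p$, the first two properties hold by definition, and $T|_Z$ is either odd or positive. If $q=2p-2$, then $\nabla T(y_j)$ is a nonzero vector of $Z^\perp$ for $y_j\ne0$. So $P$ is positive away from $0$, and Euler's identity gives the bound on $\nabla P$.

\begin{lem}\label{lem:slow}
Near a plateau $M_*$, and for small $\theta$, there are maps $h_\theta$ into $Z^J$ and vector fields $\beta_\theta$ on $Z^J$, of any prescribed finite smoothness, such that
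\[
Dh_\theta\,b_\theta=\beta_\theta\circ h_\theta,\qquad \beta_\theta(y)=\beta_0(y)+O(\theta|y|),\qquad \beta_0(y)=O(|y|^{p-1}).
\]
We have $h_0(M_*)=0$, and $Dh_0(M_*)$ is the orthogonal projection onto $Z^J$. If $M_*$ has order $q$, then $\beta_0=\nabla P+O(|y|^q)$, where the gradient is taken for a suitable inner product on $Z^J$.
\end{lem}

\begin{proof}
The maps come from Lemma~\ref{lem:linear} and Theorem~\ref{thm:manifold}(b). The field $b_\theta$ is tangent to $\{M_J=0\}$, so the implicit function theorem gives a zero $M_\theta$ of $b_\theta$ in this subspace. This zero lies on the center manifold and has coordinate $y=0$. Hence $\beta_\theta(0)=0$, which gives the bound on $\beta_\theta-\beta_0$.

The stratum of $M_*$ is invariant, and its tangent space contains $Z^J$. We may therefore compute the Taylor expansion of $\beta_0$ on a center manifold $\mathcal W$ contained in the stratum. Since $b$ is tangent to $\mathcal W$, its restriction is the gradient of $F|_{\mathcal W}$ for the induced metric. It suffices to prove that
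\begin{equation}\label{eq:Fgain}
F|_{\mathcal W}=F(M_*)+\mathcal G(y)+O(|y|^{2p-1}).
\end{equation}

Consider the graph given by $M_I=(M_*)_I$ and $m_j=y_j+x_j$ for $j\in J$, where $x_j=\mu_j\Lambda^+\nabla T(y_j)\in Z^\perp$. The columns of $g_I=\Lambda M_I$ are orthogonal to $Z$, and the range of $Q_*$ is $Z$. On this graph, \eqref{eq:b} therefore gives
\begin{align*}
b_I&=-\tfrac12M_JM_J^\top g_I-\tfrac12M_Jg_J^\top M_I=O(|y|^p),\\
\Pi_{Z^\perp}b_j&=\tfrac12\mu_j\Pi_{Z^\perp}\nabla T(y_j)-\tfrac12\Lambda x_j+O(|y|^p)=O(|y|^p).
\end{align*}
Here we used $2p-3\ge p$. Also $\Pi_Zb_j=O(|y|^{p-1})$ and $Dx_j=O(|y|^{p-2})$. So the graph satisfies the invariance equation up to $O(|y|^p)$. By Theorem~\ref{thm:manifold}(c), it lies within $O(|y|^p)$ of $\mathcal W$.

Now evaluate~\eqref{eq:lagr} on $\mathcal W$. In the splitting $Z^\perp\oplus Z$, we have $Q_{12}=O(|y|^p)$, and $Q_{22}$ is invertible. The rank of $Q$ is constant, so $Q_{11}=Q_{12}Q_{22}^{-1}Q_{21}$. Hence $\Tr(\Lambda Q)=O(|y|^{2p})$. The columns in $I$ change $\mathcal A$ by $O(|y|^{2p})$, since $\nabla\mathcal A(M_*)=0$. A column $j\in J$ contributes
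\[
\mu_jT(y_j)+\mu_j\langle\nabla T(y_j),x_j\rangle-\tfrac12\langle x_j,\Lambda x_j\rangle+O(|y|^{2p-1}+|y|^{3p-4}).
\]
Since $3p-4\ge2p-1$, this proves~\eqref{eq:Fgain}.
\end{proof}

\section{Proof of global convergence}\label{sec:upper}

In this section $N^{-C}\le\theta\le CN^{-1/2}$, and $N$ is large. We first bound the time spent near one saddle, uniformly in the starting point.

\begin{lem}\label{lem:strict}
Every strict saddle has a neighborhood from which the expected exit time is $O(\log N)$.
\end{lem}

\begin{proof}
The noise in~\eqref{eq:step} degenerates across the strata, and the unstable direction may be of this kind. To deal with this, take a unit vector $e$ orthogonal to the columns of $V$, and append the row $e^\top X$ to $M$. The proof of Lemma~\ref{lem:reduction} did not use that the $a_i$ span. So the lemma applies to the enlarged matrix, with $T$ independent of the last coordinate.

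Let $M_*^+$ be the saddle with a zero row appended. We claim that $Db(M_*^+)$ has an eigenvector with positive eigenvalue in the range of $\Sigma(M_*^+)$. This is clear if the Hessian on the stratum has a positive direction. Otherwise $\Lambda$ has a negative eigenvalue. Since $Q\Lambda=0$, so does $S=M_*^\top\Lambda M_*$, say with eigenvector $w$. The linearized equation of the last row is $\dot v^\top=-v^\top S$, and the other rows do not depend on it. So $e_{r+1}w^\top$ is such an eigenvector.

Take $h_\theta$ from Theorem~\ref{thm:manifold}(a), with a Euclidean norm adapted to the unstable part of $Db$. Put $y=\tau^{-1/2}h_\theta(M^+)$. Near $M_*^+$, \eqref{eq:change} reads
\[
y'=\bar y+\sqrt\eta\,\xi+o(\eta),\qquad (1+c\eta)|y|\le|\bar y|\le(1+C\eta)|y| .
\]
By the claim, $\E|\xi|^2\ge c$. For $\Psi(y)=\log(L+|y|^2)$ with $L$ a large constant, Taylor's formula gives
\[
\E\Psi(y')-\Psi(y)\ge\eta\,\frac{c|y|^2+c-C|y|^2/L}{L+|y|^2}-o(\eta)\ge c'\eta .
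\]
Since $\Psi=O(\log N)$, the enlarged chain leaves a fixed neighborhood of $M_*^+$ within time $C\log N$, with probability at least $3/4$.

Finally, choose $e$ uniformly at random, independently of the data. By concentration on the sphere, with probability $1-o(1)$ the last row is $o(1)$ during these polynomially many steps. So $M$ itself exits with probability at least $1/2$. The Markov property completes the proof.
\end{proof}

\begin{lem}\label{lem:plateau}
Let $M_*$ be a plateau of order $q$, and let $\theta\le CN^{1-q/2}$. Then $M_*$ has a neighborhood from which the expected exit time is $O(\tau^{2/q-1})$.
\end{lem}

\begin{proof}
Put $y=\tau^{-1/q}h_\theta(M)$ and $\Delta=\eta\tau^{1-2/q}$. We must show that the expected number of steps is $O(1/\Delta)$. The assumption on $\theta$ says that $\theta\le C\tau^{1-2/q}$. By Lemma~\ref{lem:slow}, \eqref{eq:change} and~\eqref{eq:P}, in a small neighborhood of $M_*$ we have
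\[
y'=y+\Delta\beta+\sqrt\Delta\,\xi,\qquad |\beta-\nabla P(y)|\le\tfrac12|\nabla P(y)|+C,\qquad \Delta|y|^{q-2}\le C\eta,
\]
with $\beta$ determined by the past. The covariance of $\xi$ is bounded below, because $Z^J$ lies in the range of $\Sigma(M_*)$. All processes below are stopped when $M$ exits.

\emph{Step 1: large $y$.} Let $a=\Delta|y|^{2q-2}$ and $D=P(y')-P(y)$. The terms of order two and higher in the Taylor expansion of $D$ have mean $O(a(\eta+|y|^{-q}))$. So there is a constant $R$ such that, for $|y|\ge R$,
\begin{equation}\label{eq:D}
ca\le\E D\le Ca,\qquad \E|D-\E D|^6\le Ca^3 .
\end{equation}
Let $\nu=2-2/q\in(1,2)$, and let $\varphi$ be a primitive of $(L+|s|)^{-\nu}$, where $L\ge1$. This function is bounded and increasing. Put $w=L+|P(y)|$ and $G=\E\varphi(P(y'))-\varphi(P(y))$. We fix a small $\epsilon>0$, and then a large $L$.

Suppose first that $a\le\epsilon w$. Expand $\varphi$ to second order on the event $|D|\le w/2$. On the complement, use $\varphi'\le1$ and the sixth moment in~\eqref{eq:D}. This gives
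\[
G\ge caw^{-\nu}-C(a+a^2)w^{-\nu-1}-Ca^3w^{-5}\ge\tfrac c2aw^{-\nu}.
\]
Suppose next that $a>\epsilon w$, so that $a$ is large. By~\eqref{eq:D}, $D\ge ca/2$ with probability at least $1/2$, and the negative part of $D$ has mean $O(a^{-2})$. So $G\ge c'a(w+a)^{-\nu}$.

In both cases $w+a\le C|y|^q$, and $\nu q=2q-2$. Hence
\begin{equation}\label{eq:G}
G\ge c\Delta\qquad\text{for }|y|\ge R .
\end{equation}

\emph{Step 2: bounded $y$.} Let $P_R=\max_{|y|\le R}P$. By~\eqref{eq:P}, there is a ball of radius one, with center $y_0$, on which $P\ge P_R+1$. Put $R'=R+|y_0|$ and $\chi(y)=\exp(-\alpha|y-y_0|^2)$. On the annulus $1\le|y-y_0|\le2R'$,
\[
\E\chi(y')-\chi(y)\ge\Delta(c\alpha^2-C\alpha)\chi(y)-o(\Delta)\ge c'\Delta
\]
for a large constant $\alpha$. Start from $|y|\le R$. The chain leaves the annulus, or is stopped, after $O(1/\Delta)$ steps on average. By optional stopping, it enters the unit ball around $y_0$, or is stopped, with probability at least $e^{-\alpha R'^2}-e^{-4\alpha R'^2}$.

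\emph{Step 3: conclusion.} By~\eqref{eq:G}, a sojourn in $\{|y|>R\}$ lasts $O(1/\Delta)$ steps on average. If it starts where $P\ge P_R+1$, it ends in $\{|y|\le R\}$ with probability at most
\[
\frac{\sup\varphi-\varphi(P_R+1)}{\sup\varphi-\varphi(P_R)}<1 .
\]
Thus a round consisting of Step 2 and the following sojourn has mean length $O(1/\Delta)$, and it produces an exit with probability at least $c$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:general}}]
Let $M^1,\dots,M^s$ be the critical points outside $\mathcal C$. We have $\tau^{2/q-1}\asymp1/\theta$. By the two lemmas, there is $R>0$ such that the expected exit time from each ball $B(M^i,R)$ is $O(1/\theta)$. We may assume that $B(M^i,2R)$ contains no other critical point. Choose $\varrho<R/4$ so small that $\mathcal U$ contains the $\varrho$-neighborhood of $\mathcal C$, and that the flow started within $\varrho$ of a critical point moves by less than $R/4$ in time $2$.

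Inspect the chain at the multiples of $\eta\lceil1/\eta\rceil$. Call an inspection \emph{far} if $M$ is at distance at least $\varrho$ from all critical points. We claim that, on the event~\eqref{eq:shadow} with small $\epsilon$, the number of far inspections is at most a constant $C_0$.

The function $F\circ\Phi_1-F$ is continuous and nonnegative, and it vanishes only at critical points. It is therefore at least some $c_1>0$ at far points. A polynomial on the algebraic manifold $\St(r+k,k)$ has finitely many critical values. Choose $\kappa$ so that the $\kappa$-neighborhood $\mathcal I$ of the critical values of $F$ has length at most $c_1/4$. Let $\chi$ be a primitive of the indicator function of $\R\setminus\mathcal I$.

If $F$ is within $\kappa/2$ of a critical value at one inspection, then at the next one it has dropped by at most $C\epsilon<\kappa/2$. Otherwise it has increased, by compactness. So $\chi(F)$ never decreases from one inspection to the next. After a far inspection it increases by at least $c_1/2$. Since $\chi(F)$ is bounded, the claim follows.

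Suppose that an inspection finds $M$ within $\varrho$ of $M^i$. Then the chain stays in $B(M^i,R)$ until the next inspection, which is either far or again within $\varrho$ of $M^i$. So the time before $\mathcal U$ is reached consists of at most $C_0$ far inspections and at most $C_0+1$ runs near saddles. Each run starts at a stopping time and ends before the exit from the corresponding ball. By Markov's inequality, $\mathcal U$ is reached by time $L/\theta$ with probability at least $1-C/L-o(1)$, uniformly in $X_0$. The Markov property gives the bound on the expectation.

Now let $\mathcal C$ be a finite set of sinks. By Lemma~\ref{lem:linear}, each sink is the center of an arbitrarily small ellipsoid that the flow maps strictly into itself. By~\eqref{eq:shadow}, a chain that enters such an ellipsoid stays in $\mathcal U$ for a time $L/\theta$, with probability $1-o(1)$. Apply this to the chain restarted at time $t-L/\theta$. Let $N\to\infty$, and then $L\to\infty$.
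\end{proof}

\section{Proofs of the results on critical points}\label{sec:landscape}

Let $A$ be the matrix with rows $a_i$, and let $G=AA^\top$ be their Gram matrix. Then $T(m)=T_0(Am)$, where $T_0(x)=\sum_ix_i^p$. In the variables $\tilde M=AM$, $\tilde\Lambda=A^{-\top}\Lambda A^{-1}$ and $\tilde Q=AQA^\top$, the equations~\eqref{eq:kkt} become
\begin{equation}\label{eq:kkt2}
\mu_j\nabla T_0(\tilde m_j)=\tilde\Lambda\tilde m_j,\qquad \tilde Q\tilde\Lambda=0,\qquad \tilde M\tilde M^\top+\tilde Q=G .
\end{equation}
The spikes now appear only on the right-hand side of the last equation.

\subsection{Generic spikes}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:generic}}]
Put $d=r(r+1)/2$. Fix the set $I$ of nonzero columns and the signature of $\tilde\Lambda$. There are finitely many choices. Let $\mathcal S$ be the set of pairs $(\tilde\Lambda,\tilde Q)$ of symmetric matrices such that $\tilde\Lambda$ has this signature and $\tilde Q\tilde\Lambda=0$. Symmetric matrices with a kernel of dimension $s$ have codimension $s(s+1)/2$, and $\tilde Q$ is an arbitrary symmetric form on the kernel. So $\mathcal S$ is a manifold of dimension $d$.

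\emph{Step 1.} Almost every point of $\mathcal S$ has the following properties:
\begin{enumerate}
\item[(1)] $\rank\tilde\Lambda+\rank\tilde Q=r$;
\item[(2)] for each $j$, all nonzero solutions of $\mu_j\nabla T_0(x)=\tilde\Lambda x$ are nondegenerate;
\item[(3)] the restriction of $T_0$ to $\ker\tilde\Lambda$ has no nonzero critical point.
\end{enumerate}
Property (1) is clear. For the others, write $\tilde\Lambda=B^\top\tilde\Lambda_0B$ with $B\in GL_r$, and use parametric transversality in $B$.

For (2), a nonzero solution has $\tilde\Lambda x\ne0$. We need the map $E\mapsto(E^\top\tilde\Lambda+\tilde\Lambda E)x$ to be onto. If $\zeta$ is orthogonal to its range, then $(\tilde\Lambda x)\zeta^\top+(\tilde\Lambda\zeta)x^\top=0$. This forces $\zeta=cx$, and then $c=0$.

For (3), Euler's identity shows that a nonzero critical point is a point where $\ker\tilde\Lambda$ meets the smooth hypersurface $\{T_0=0\}\setminus\{0\}$ nontransversally. The map $(B,x)\mapsto B^{-1}x$ is a submersion for $x\in\ker\tilde\Lambda_0\setminus\{0\}$. So there is no such point for almost every $B$.

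\emph{Step 2.} The set on which one of (1)--(3) fails is semialgebraic and null. Its closure $\mathcal N$ in $\mathcal S$ therefore has dimension less than $d$. Let $\mathcal V$ be the set of triples $(\tilde M_I,\tilde\Lambda,\tilde Q)$ with $(\tilde\Lambda,\tilde Q)\in\mathcal S$ whose columns are nonzero and solve the first equation of~\eqref{eq:kkt2}.

The projection $\mathcal V\to\mathcal S$ has finite fibers. Indeed, since $p\ge3$, the complex solutions of $\mu_j\nabla T_0(x)=\tilde\Lambda x$ form a bounded affine variety, and such a variety is finite. So the part of $\mathcal V$ over $\mathcal N$ has dimension less than $d$. By (2), the rest of $\mathcal V$ is a manifold of dimension $d$.

Consider the map $\pi=\tilde M_I\tilde M_I^\top+\tilde Q$ on $\mathcal V$. By Sard's theorem, for almost every $G$ the fiber $\pi^{-1}(G)$ lies over $\mathcal S\setminus\mathcal N$, and $D\pi$ is invertible on it. This fiber is discrete and semialgebraic, hence finite. The map $A\mapsto AA^\top$ is a submersion on $GL_r$, so these conclusions hold for almost every $A$. In particular, there are finitely many critical points.

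\emph{Step 3.} For such $A$, we show that the Hessian of $F$ on the stratum of $M_I$ is nondegenerate at every critical point. We drop the index $I$. Let $M(s)$ be a curve in the stratum whose velocity at $s=0$ lies in the kernel of the Hessian. The Riemannian gradient along this curve is $O(s^2)$. By~\eqref{eq:Sigma}, $Qg$ and $\skw(M^\top g)$ are $O(s^2)$. With $\Lambda(s)=M\sym(M^\top g)M^\top$, it follows that $g-\Lambda M$ and $Q\Lambda$ are $O(s^2)$. So the derivative $(\tilde M',\tilde\Lambda',\tilde Q')$ at $s=0$ solves the linearization of~\eqref{eq:kkt2}, with $G$ fixed.

Write the linearized second equation in blocks along $(\ker\tilde\Lambda)^\perp\oplus\ker\tilde\Lambda$. By (1), it is equivalent to
\[
\tilde Q'_{11}=0,\qquad \tilde\Lambda'_{22}=0,\qquad \tilde Q'_{21}\tilde\Lambda_{11}+\tilde Q_{22}\tilde\Lambda'_{21}=0 .
\]
The solutions form a space of dimension $d$, which must be the tangent space of $\mathcal S$. Hence the derivative is tangent to $\mathcal V$. It lies in the kernel of $D\pi$, so it vanishes.

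Thus a critical point that is not a strict saddle is regular. If it is a plateau, it has order $p$ by (3).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sinks}}]
Suppose that a sink $M$ has $Q\ne0$. We construct a curve in $\cB$ through $M$ along which $F$ is strictly convex. This contradicts Lemma~\ref{lem:linear}.

If $p$ is even, then $F$ is strictly convex. If also $k\ge r$, then one of the $r$ singular values of $M$ is less than one, with singular vectors $z$ and $w$. The line $M+szw^\top$ stays in $\cB$ for small $|s|$.

Now let $k\ge r(r+1)/2$. Since $Q\ne0$, we have $Z\ne\{0\}$, so all columns are nonzero. Also $\Lambda\succeq0$ and $\Lambda m_j=g_j\ne0$, so $p\mu_jT(m_j)=\langle m_j,\Lambda m_j\rangle>0$. The $k+1$ symmetric matrices $Q$ and $m_jm_j^\top$ satisfy a linear relation $t_0Q+\sum_jt_jm_jm_j^\top=0$ in which some $t_j$ with $j\ge1$ is nonzero. Replace $m_j$ by $\sqrt{1+st_j}\,m_j$. Then $Q$ becomes $(1+st_0)Q\succeq0$, and $F$ becomes $\sum_j\mu_jT(m_j)(1+st_j)^{p/2}$. This is strictly convex in $s$.
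\end{proof}

\subsection{Two spikes of equal strength}

Here $p$ is odd, $\mu_1=\mu_2=\mu$, and $G$ is a multiple of $\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$.

\begin{lem}\label{lem:circle}
If $\rho\ne1-2/p$, all critical points of $T$ on the unit circle are nondegenerate. If $\rho<1-2/p$, then $u$ is a local minimum. If $\rho>1-2/p$, the only critical points are the maximum $u$ and the minimum $-u$.
\end{lem}

\begin{proof}
Up to scaling and exchanging the spikes, $Am=(1,s)$ with $|s|\le1$. The angular derivative of $T$ is a nonvanishing multiple of the determinant of the vectors $G(1,s^{p-1})^\top$ and $(1,s)^\top$. It is thus a nonvanishing multiple of
\[
(1-s^p)(\rho-\psi(s)),\qquad \psi(s)=\frac{s-s^{p-1}}{1-s^p}.
\]
We have $\psi'(0)=1$, and for $x>0$,
\[
\psi(e^{-2x})=\frac{\sinh((p-2)x)}{\sinh(px)},\qquad \psi(-e^{-2x})=-\frac{\cosh((p-2)x)}{\cosh(px)}.
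\]
So $\psi$ increases from $-1$ to $1-2/p$ on $[-1,1]$, with $\psi'>0$ in the interior. All zeros are therefore simple, and $s=1$ is the only one when $\rho>1-2/p$. Write $\rho=\cos2\omega$. In terms of the angle $\alpha$ from $u$, $T$ is proportional to $\cos^p(\alpha-\omega)+\cos^p(\alpha+\omega)$. Its second derivative at $u$ has the sign of $p\sin^2\omega-1$, which is the sign of $1-2/p-\rho$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:pair}}]
Let $M\ne0$ be critical with $Q\ne0$. Then $\Lambda$ has rank one, say $\Lambda=\kappa ee^\top$ with $|e|=1$. Let $z$ be a unit vector orthogonal to $e$. Since $Qe=0$, the point $M$ lies on the surface
\[
\mathcal F=\{ew^\top+\sigma z(w^\perp)^\top:\ |w|=1,\ |\sigma|<1\},
\]
which is contained in its stratum. By~\eqref{eq:lagr}, $F-\mathcal A$ is constant on $\mathcal F$. So $M$ is a strict saddle if $\kappa<0$, or if the Euclidean Hessian $\nabla^2\mathcal A=\mathcal H_1\oplus\mathcal H_2$ is positive on some tangent vector of $\mathcal F$. By~\eqref{eq:kkt} and Euler's identity,
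\begin{equation}\label{eq:radial}
\langle m_j,\mathcal H_jm_j\rangle=(p-2)\langle m_j,\Lambda m_j\rangle>0\qquad\text{if }\kappa>0\text{ and }m_j\ne0 .
\end{equation}

\emph{Case 1: one column vanishes.} We may take the other one to be $e$. It is a critical point of $T$ on the circle, and $\kappa=p\mu T(e)$. By Lemma~\ref{lem:circle}, there are finitely many such points, and each is a strict saddle or a plateau. Since $p$ is odd, $T(z)=0$ exactly when $z\perp a_1+a_2$, that is, when $e=\pm u$. The choice $e=-u$ has $\kappa<0$. The choice $e=u$ gives a plateau exactly when $\rho>1-2/p$.

\emph{Case 2: the columns are nonzero and parallel.} Then $m_j=w_je$. By~\eqref{eq:kkt}, $e$ is a critical point of $T$ on the circle and $w_1=w_2$, so there are finitely many such points. Varying $w$ and using~\eqref{eq:radial} shows that they are strict saddles.

\emph{Case 3: the columns are linearly independent.} By~\eqref{eq:kkt2}, the entrywise $(p-1)$th powers of $\tilde m_1$ and $\tilde m_2$ are parallel. After exchanging spikes or columns if necessary, we therefore have
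\[
\tilde m_1=c_1(1,s),\quad \tilde m_2=c_2(1,-s),\quad \tilde\Lambda=\tilde\kappa ff^\top,\quad f=(1,s^{p-1}),\quad 0<s\le1 .
\]
The first equation of~\eqref{eq:kkt2} gives $p\mu c_1^{p-2}=\tilde\kappa(1+s^p)$ and $p\mu c_2^{p-2}=\tilde\kappa(1-s^p)$. In particular $s<1$. The other two equations give $Gf=\tilde M\tilde M^\top f$. The ratio of the two coordinates of this identity is
\[
\frac{\rho+s^{p-1}}{1+\rho s^{p-1}}=s\,\frac{(1+s^p)^\nu-(1-s^p)^\nu}{(1+s^p)^\nu+(1-s^p)^\nu},\qquad \nu=\frac p{p-2}.
\]
Both sides are analytic and semialgebraic on $(-1,1)$. At $s=0$ the right side is $O(s^{p+1})$ and the left side is not. So there are finitely many solutions $s$, and each determines $c_1^2$ and $c_2^2$.

Suppose that $\tilde\kappa>0$. In the variable $\tilde m_1$,
\[
\mathcal H_1=\tilde\kappa\big((p-1)(1+s^p)\diag(1,s^{p-2})-ff^\top\big).
\]
By the Cauchy--Schwarz inequality, $ff^\top\preceq(1+s^p)\diag(1,s^{p-2})$. So $\mathcal H_1$ is positive definite. By~\eqref{eq:radial}, $\nabla^2\mathcal A$ is then positive definite on a three-dimensional subspace of $\R^{2\times2}$. This subspace meets the tangent plane of $\mathcal F$ nontrivially, so $M$ is a strict saddle.
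\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}

\subsection{Trapping}

\begin{lem}\label{lem:trap}
Let $q>2$ be real, and let the step size be admissible. Suppose that, up to a stopping time and while $|y|\le c$, a process satisfies $y(t+\eta)=\bar y+\sqrt{\eta\tau}\,\xi+O(\eta\tau)$, where $\xi$ is conditionally centered with bounded moments, $\bar y$ is determined by the past, and
\begin{equation}\label{eq:trap}
|\bar y|\le\big(1-c\eta\theta+C\eta\,(|y(t)|\vee N^{-1/2})^{q-2}\big)|y(t)| .
\end{equation}
Suppose that $|y(0)|=O_\PP(N^{-1/2})+o_\PP(\theta^{1/(q-2)})$. Then the stopped process satisfies $\sup_{t\le\bar t}|y(t)|\to0$ in probability in each of the following cases:
\begin{enumerate}
\item[(i)] $\bar t\ll\theta N^{q-2}$;
\item[(ii)] $\bar t\le N^C$ and $\theta\ge N^{1-q/2+\kappa}$ for some $\kappa>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\vartheta=\theta N^{q/2-1}$ and $\Psi=(1+N|y|^2)^m$, with $m\ge q$ an integer. Let $1\le R\le c\sqrt N$. While $\sqrt N|y|\le R$, the noise and the error term add at most $C\eta\theta\,\Psi^{1-1/(2m)}$ to the mean of $\Psi$ in one step. Together with~\eqref{eq:trap}, this gives
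\[
\E[\Psi(t+\eta)\mid\text{past}]\le\big(1-c\eta\theta+C\eta N^{1-q/2}R^{q-2}\big)\Psi(t)+C\eta\theta .
\]
In case (i) we have $\bar tN^{1-q/2}=o(\vartheta)$ and $\theta\bar t=o(\vartheta^2)$. Passing to a subsequence, we may assume that $\vartheta$ is bounded or tends to infinity.

If $\vartheta$ is bounded, fix $R$. Given $y(0)$, the probability that $\sqrt N|y|$ exceeds $R$ by time $\bar t$ is at most $(1+o(1))\Psi(0)/R^{2m}$. Since $\Psi(0)$ is tight, it remains to let $R\to\infty$.

If $\vartheta\to\infty$, take $R=(c'\vartheta)^{1/(q-2)}$, with $c'$ so small that the factor in front of $\Psi(t)$ is at most one. The same probability is then at most $(\Psi(0)+C\theta\bar t)/R^{2m}$. This tends to zero in case (i), and also in case (ii) if $m$ is large. Finally, $R/\sqrt N\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}(a)}]
For admissible step sizes, \eqref{eq:origin} shows that $y=M$ satisfies~\eqref{eq:trap} with $q=p$. Lemma~\ref{lem:trap} applies.

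It remains to consider the tensor model with $\eta>N^{-1/5}$. By the proof of Lemma~\ref{lem:reduction}, with probability $1-o(1)$ we have $U^\top U\succeq cI$ and $|V^\top\Xi|\le N^{1/40}$ during any given polynomial number of steps. If $|M|\le N^{-1/4}$, then~\eqref{eq:exact} gives
\[
|M'|\le N^{-1/4}\,\frac{1+C\eta N^{-9/40}}{\sqrt{1+c\eta^2}}\le N^{-1/4},
\]
because $\sqrt{1+c\eta^2}\ge1+c'\eta N^{-1/5}$. So $M$ stays in this ball.
\end{proof}

\subsection{The second plateau}

We turn to Proposition~\ref{prop:lower}(b). Put $q=p+2\gamma\le2p-2$ and $\epsilon=\lambda_1-\lambda_2$. Fix $\kappa>0$, sufficiently small in terms of $p$ and $\gamma$. If $\theta\ge N^{1-p/2+\kappa}$, the preceding proof and Lemma~\ref{lem:trap}(ii) show that the chain does not leave the equator by time $\bar t$. Passing to a subsequence, we may assume one of
\[
\text{(I)}\quad\theta\le N^{1-p/2-\kappa},\qquad\qquad\text{(II)}\quad N^{1-p/2-\kappa}\le\theta\le N^{1-p/2+\kappa}.
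\]

Call $s=s(N)\to0$ a \emph{ballistic scale} if $\theta s^{2-p}\to0$ and $\tau s^{-p}\to0$. At such a scale, measure $M$ in units of $s$ and time in units of $s^{2-p}$. By~\eqref{eq:origin}, on bounded sets and bounded time intervals the rescaled columns converge to solutions of the uncoupled equation
\begin{equation}\label{eq:free}
\dot w=\mu\nabla T(w).
\end{equation}
We need two facts about this regime.

The first concerns the blow-up time $\bt(w)$ of~\eqref{eq:free}. Introduce the time variable $\sigma$ with $d\sigma=|w|^{p-2}dt$. Then the direction of $w$ follows the gradient flow of $\mu T$ on the circle, and $\log|w|$ grows at rate $p\mu T(w/|w|)$. Let $\epsilon=0$. By Lemma~\ref{lem:circle}, every solution that starts off the ray $\R_{\le0}u$ blows up in the direction $u$, at the finite time $\bt(w)=\int_0^\infty|w|^{2-p}d\sigma$. The direction converges exponentially fast, so we may differentiate under the integral. Thus $\bt$ is smooth, homogeneous of degree $2-p$, and satisfies $\mu\langle\nabla\bt,\nabla T\rangle=-1$. On any closed cone avoiding that ray, the same holds for small $\epsilon$, with smooth dependence on $\epsilon$.

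The second is a growth estimate. Since $p-1$ is even, $\nabla T(m)$ always lies in the convex cone spanned by $a_1$ and $a_2$. Let $\cK$ be a slightly wider closed cone with axis $u$ and half-angle less than $\pi/2$. On $\cK$, the norm is comparable to $\langle u,\cdot\rangle$.

\begin{lem}\label{lem:growth}
Given $C_1$, there is $R_0>0$ such that the following holds for $R\le R_0$. Let $s$ be ballistic, and let $m_j(0)\in\cK$ have norm $s$. With probability $1-o(1)$, as long as $|M|\le\min(R,C_1|m_j|)$,
\[
m_j(t)\in m_j(0)+\cK+o(s),\qquad t\le Cs^{2-p},\qquad \int_0^t|m_j|^{p-1}\le CR,
\]
where $C$ does not depend on $C_1$ or $R$.
\end{lem}

\begin{proof}
Suppose also that $|m_j|\ge cs$. By~\eqref{eq:origin}, the drift of $m_j$ is $\mu\nabla T(m_j)$ up to a relative error $O(C_1^{p-2}R^2)+o(1)$. So it lies in $\cK$, and its component along $u$ is at least $c|m_j|^{p-1}$. The additive error over a time $Cs^{2-p}$ is $o_\PP(s)$. This gives the first claim, which in turn maintains $|m_j|\ge cs$. After subtracting the error, $x=\langle u,m_j\rangle$ satisfies $\dot x\ge c|m_j|^{p-1}\ge c'x^{p-1}$. Integration gives the other two claims.
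\end{proof}

Fix a small constant $\epsilon_0>0$, to be chosen below. We say that the columns are \emph{separated at scale $s$} if one of them lies in $\cK$ and has norm $s$, while the other has norm at most $\epsilon_0s$. Put
\[
s_0=N^{-1/2+2\kappa},\qquad s_1=N^{-1/2+(p+3)\kappa}.
\]

\begin{lem}[Separation]\label{lem:tie}
In case (I), the columns separate at a scale of order $N^{-1/2}$ in probability, and $|M|=O_\PP(N^{-1/2})$ until then. In case (II), with probability $1-o(1)$, either $|M|\le s_0$ up to time $\bar t$, or the columns separate at a scale between $cs_0$ and $2s_1$, and $|M|\le2s_1$ until then.
\end{lem}

\begin{proof}
In case (I), the scale $N^{-1/2}$ is ballistic. The rescaled initial columns converge in law to independent standard Gaussian vectors. Their blow-up times are almost surely finite. By homogeneity they have no atoms, so they are almost surely distinct. The columns separate shortly before the first of these times.

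In case (II), the scale $s_0$ is ballistic. We work with $w=M/s_0$, in rescaled time. The noise has amplitude $\nu=(\tau s_0^{-p})^{1/2}$, which lies between $N^{-(p+1)\kappa+\kappa/2}$ and $N^{-\kappa}$. For small $\kappa$,
\begin{equation}\label{eq:scales}
\theta\le s_1\ll\nu,\qquad (s_0/s_1)^{p-2}\ll\nu .
\end{equation}
Since $\nu$ is polynomially small, the proof of~\eqref{eq:shadow} shows that $w$ shadows~\eqref{eq:free} for as long as $|w|\le2$, up to time $\bar t$.

Suppose that $|w|$ reaches $1$. Along~\eqref{eq:free}, the derivative of $|w|^2$ is $2p\mu(T(w_1)+T(w_2))$. At the first passage time we must therefore have $T(w_1)+T(w_2)\ge-o(1)$. Restart the chain at this time. By compactness, it suffices to treat a deterministic sequence of starting points for which $w$ converges to some $w^0$, with $|w^0|=1$ and $T(w_1^0)+T(w_2^0)\ge0$. Since $T(-u)<0$, at least one column of $w^0$ has a finite blow-up time. If the two blow-up times differ, we conclude as in case (I).

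Suppose that they are equal. Both limiting columns then tend to the direction $u$, and the ratio of their norms tends to one. After a further bounded time, we may assume that both lie in the interior of $\cK$, and that this ratio stays in $[1/2,2]$ until the common blow-up time $\bt^0$.

Let $\varsigma$ be the first time at which the columns of the chain are separated or $|M|\ge s_1$. By Lemma~\ref{lem:growth}, with probability $1-o(1)$ the time $\varsigma$ is bounded, and both columns stay in $\cK\cap\{|w_j|\ge c\}$ until then. On this set $\bt$ has bounded derivatives. We take for $\bt$ the blow-up time for the actual value of $\epsilon$, and apply~\eqref{eq:origin} and Taylor's formula as in~\eqref{eq:change}. With $\alpha=(p-2)c_0\mu^2\theta s_0^{2-p}=o(1)$, we get for $t\le\varsigma$
\begin{equation}\label{eq:clock}
\bt(w_j(t))=\bt(w_j(0))-t+\alpha\int_0^t\bt(w_j)+\nu\mathcal M_j(t)+O(s_1+\nu^2).
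\end{equation}
Here $\mathcal M_j$ is a martingale. The term $O(s_1)$ accounts for the remainder in~\eqref{eq:origin}, since the two columns have comparable norms. The term $O(\nu^2)$ accounts for the second-order terms and for the last term of~\eqref{eq:step}.

Since $\bt\ge0$, \eqref{eq:clock} gives $\varsigma\le\bt^0+o_\PP(1)$. Convergence to~\eqref{eq:free} gives the reverse bound. Put $D=\bt(w_1)-\bt(w_2)$. Subtracting the two equations~\eqref{eq:clock}, we obtain
\[
e^{-\alpha\varsigma}D(\varsigma)=D(0)+\nu\big(\mathcal M_1(\varsigma)-\mathcal M_2(\varsigma)\big)+o_\PP(\nu).
\]
The bracket of $\mathcal M_1-\mathcal M_2$ at $\varsigma$ converges in probability to $\int_0^{\bt^0}\langle\nabla D,\widehat\Sigma(0)\nabla D\rangle\,dt$, taken along the limiting trajectory. This is a positive constant. The moment bounds of Lemma~\ref{lem:reduction} give Lindeberg's condition. By the martingale central limit theorem~\cite{HH}, $\mathcal M_1(\varsigma)-\mathcal M_2(\varsigma)$ converges in law to a nondegenerate Gaussian variable.

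If the columns are not separated at time $\varsigma$, both have norm at least $cs_1$. By~\eqref{eq:scales}, $D(\varsigma)=o(\nu)$. Then $\mathcal M_1(\varsigma)-\mathcal M_2(\varsigma)$ is within $o_\PP(1)$ of the deterministic number $-D(0)/\nu$. This event has probability $o(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}(b)}]
By Lemma~\ref{lem:tie}, we may start from columns that are separated at a ballistic scale $s$. Say that $m_1$ is the larger one. In case (I), $s=O_\PP(N^{-1/2})$. In case (II), $s\le2s_1\ll\theta^{1/(q-2)}$ for small $\kappa$, because $\theta^{1/(q-2)}\ge N^{-1/2+(\gamma-\kappa)/(q-2)}$.

\emph{Step 1: arrival at the plateau.} Run the chain until $|M|\ge R$ or $|m_2|\ge2\epsilon_0s$, and apply Lemma~\ref{lem:growth} to $m_1$. By~\eqref{eq:origin},
\[
|b_{\theta,2}|\le C\big(|m_2|^{p-2}+|M|^p+\theta\big)|m_2| .
\]
The time integral of the factor in front of $|m_2|$ is at most $C(\epsilon_0^{p-2}+R^2)+o(1)$. Fix $\epsilon_0$ and $R$ so that this is less than $\log(3/2)$. The additive error is $o_\PP(s)$. By Gronwall's lemma, $|m_2|$ stays below $2\epsilon_0s$.

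The chain is now within $o(1)$ of a point $[m,0]$ with $m\in\cK$ and $|m|=R$. From there the flow is $\dot m=\mu(\nabla T(m)-pT(m)m)$. We have $T>0$ on $\cK\setminus\{0\}$, so Lemma~\ref{lem:circle} shows that this flow converges to $u$, uniformly in such $m$. After a bounded time, the chain is therefore in any prescribed neighborhood of $M_*=[u,0]$. By Gronwall's lemma again, $|m_2|\le Cs$ until then.

\emph{Step 2: the slow variable.} Apply Theorem~\ref{thm:manifold}(b) at $M_*$, now with the two parameters $(\theta,\epsilon)$. This gives a scalar coordinate $y=h_{\theta,\epsilon}(M)$ with $\dot y=\beta_{\theta,\epsilon}(y)$. As in Lemma~\ref{lem:slow}, there is a zero $M_{\theta,\epsilon}$ with $m_2=0$ and $y=0$.

Nearby points with $m_2=0$ converge to $M_{\theta,\epsilon}$ at an exponential rate that is bounded below. No nonzero solution of the reduced equation decays that fast, since $\beta'_{\theta,\epsilon}$ is small near $0$. Hence $h_{\theta,\epsilon}$ vanishes on $\{m_2=0\}$. On arrival we thus have $|y|\le C|m_2|\le Cs$.

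For each small $\epsilon$, the point $M_{0,\epsilon}$ is a plateau. Lemma~\ref{lem:slow} gives $\beta_{0,\epsilon}=O(|y|^{p-1})$ and $\beta_{0,0}=O(|y|^{2p-3})$. By smoothness in the parameters,
\begin{equation}\label{eq:beta}
\beta_{\theta,\epsilon}(y)=\theta y\,\zeta(y,\theta,\epsilon)+O\big(|\epsilon||y|^{p-1}+|y|^{2p-3}\big),
\end{equation}
where $\zeta$ is continuous. The value $\zeta(0,0,0)$ is the derivative at $\theta=0$ of the small eigenvalue of $Db_\theta(M_{\theta,0})$.

We compute this value. Since $\{m_2=0\}$ is invariant, the small eigenvalue belongs to the block $\partial b_{\theta,2}/\partial m_2$. At $\theta=0$ this block is $-\frac12\Lambda$, and its left and right null vector is the unit vector $z\perp u$. So we pair the block with $z$ on both sides, and use~\eqref{eq:corrector}. The term $b$ contributes $-\frac12\langle z,m_1\rangle\langle z,g_1\rangle=O(\theta^2)$. The term $Db\,b$ has derivative $(Db)^2$ at $M_*$, and contributes nothing to first order. The term $MK$ contributes $-\frac\theta2K_{22}(M_*)$ to first order. Thus $\zeta(0,0,0)<0$.

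\emph{Step 3: trapping.} We have $|\epsilon|\le(|y|\vee N^{-1/2})^{2\gamma}$ and $q\le2p-2$. By~\eqref{eq:change} and~\eqref{eq:beta}, $y$ satisfies~\eqref{eq:trap} while $M$ is in a small neighborhood of $M_*$. By Lemma~\ref{lem:trap}(i), $y$ remains $o_\PP(1)$ until time $\bar t$, or until $M$ leaves this neighborhood. The flow contracts the remaining coordinates of Theorem~\ref{thm:manifold}(b), so they stay small by~\eqref{eq:shadow}. Hence, with probability $1-o(1)$, the chain stays in any prescribed neighborhood of $M_*$ until time $\bar t$. Before it arrived there, one column was $o(1)$ at all times. This proves the proposition.
\end{proof}

\appendix

\section{Invariant manifolds}

The following facts are classical. Part (a) is the center-stable manifold theorem, with $h_\alpha$ the displacement from that manifold along the unstable subspace. Part (b) is the reduction theorem, which straightens the stable foliation. See~\cite[Chapter~5]{SSTC} for both, and~\cite[Chapter~2]{Carr} for part (c).

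\begin{thm}\label{thm:manifold}
Let $b_\alpha$ be a vector field on a Euclidean space, jointly smooth in the point $x$ and in a finite-dimensional parameter $\alpha$. Let $b_0(x_*)=0$, and fix an integer $m$. The following hold for $(x,\alpha)$ near $(x_*,0)$.
\begin{enumerate}
\item[(a)] Suppose that $Db_0(x_*)$ has eigenvalues with positive real part. There is a map $h_\alpha(x)$ into the unstable subspace, jointly of class $C^m$, such that $Dh_\alpha\,b_\alpha=B(x,\alpha)h_\alpha$. Here $B$ is continuous, and $B(x_*,0)$ is the unstable part of $Db_0(x_*)$. Moreover $h_0(x_*)=0$, and $Dh_0(x_*)$ is the spectral projection.
\item[(b)] Suppose that $0$ is a semisimple eigenvalue of $Db_0(x_*)$, with spectral projection $\Pi$, and that all other eigenvalues have negative real part. There are coordinates $(y,s)=(h_\alpha(x),s_\alpha(x))$, jointly of class $C^m$, in which the flow reads
\[
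\dot y=\beta_\alpha(y),\qquad \dot s=B(x,\alpha)s .
\]
Here $B$ is continuous, $B(x_*,0)$ is the stable part of $Db_0(x_*)$, and $Dh_0(x_*)=\Pi$. The center manifold $\{s=0\}$ contains all nearby zeros of $b_\alpha$, and on it $y=\Pi(x-x_*)$.
\item[(c)] In case (b), let $\alpha=0$ and $2\le l<m$. Suppose that a smooth graph, tangent at $x_*$ to the range of $\Pi$, satisfies the invariance equation up to $O(|y|^l)$. Then it differs from every center manifold by $O(|y|^l)$. In particular, the Taylor expansion of $\beta_0$ does not depend on the choice of center manifold.
\end{enumerate}
\end{thm}

\end{document}
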